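# Optimal Compression Coefficients for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many bits are needed to transmit training labels on which a support vector machine (SVM) achieves a large margin. Von Luxburg, Bousquet and Schölkopf (2004) gave codes whose lengths depend on the radius-margin term $R^2/\rho^2$ or on the eigenvalues of the kernel matrix $K$. We determine the best possible length of both kinds, including the leading constant. For every $t>0$, at most $e^{t}\det(I+16K/(t\rho^2))^{1/3}$ labelings have margin $\rho$. Covering and Gaussian process arguments give the exponent $1/2$, and we show that $1/3$ is optimal. In terms of $\alpha=R^2/(m\rho^2)\le1$, where $m$ is the sample size, the optimal number of bits per label is the binary entropy of $(1-\sqrt{1-\alpha})/2$, up to a relative error of $5\rho/R$. For small $\alpha$ this is a quarter of what the perceptron needs. A quadratic-time code attains this rate, and it is also asymptotically optimal for soft margin SVMs.

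**Keywords:** Support vector machine, compression coefficient, minimum description length, margin, kernel eigenvalues

## 1. Introduction

A training set $(x_i,y_i)_{i=1,\dots,m}$ with binary labels can be viewed as a communication problem. Two parties see the patterns $x_i$, and one of them has to tell the other the labels $y_i$. The length of the message divided by $m$ is called the *compression coefficient*. It expresses how much structure a classifier has found, and it enters the risk bounds of Vapnik (1998, Section 6.2) and Blum and Langford (2003).

Von Luxburg et al. (2004) turned the geometry of an SVM into such codes. Their first code covers a sphere and uses only the radius $R$ of the data, the margin $\rho$ and the dimension. Their second code covers an ellipsoid and gives the coefficient they recommend for model selection.

**Theorem 1 (Code 2 in von Luxburg et al. 2004)** *Let $\lambda_j$ be the nonzero eigenvalues of the kernel matrix and $n=\prod_j\lceil2\sqrt{\lambda_j}/\rho\rceil$. A hyperplane with margin $\rho$ yields the compression coefficient*
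$$C_2=\frac1m\big(\log^*n+\log n+(r+l+2)\log m+r\big).$$
*Here $\log^*n=\log n+\log\log n+\cdots$, $r$ counts the points in the region swept by rotating the hyperplane within the margin, and $l$ counts the other misclassified points.*

Thus a large eigenvalue costs about $\log(\lambda_j/\rho^2)$ bits. Half of this is spent on announcing the size of the codebook. Bayesian mixtures avoid that expense, and to our knowledge they give the best general spectral code length so far.

**Theorem 2 (Kakade, Seeger and Foster 2005)** *Let $p(y|f)$ be a likelihood with $|\partial_f^2\ln p(y|f)|\le c$. The marginal likelihood $P$ under a Gaussian process prior with kernel matrix $K$ satisfies, for all $w$ in the feature space,*
$$-\ln P(y)\le-\sum_i\ln p(y_i|\langle w,x_i\rangle)+\tfrac12\|w\|^2+\tfrac12\ln\det(I+cK).$$

If only $\kappa=R^2/\rho^2$ is used, the benchmark is the perceptron. It makes at most $\kappa$ mistakes (Novikoff, 1962), and their positions determine the labels. For $\kappa\le m/2$ this gives the coefficient $h(\kappa/m)$, where $h$ is the binary entropy. The covering results of Zhang (2002) and Alon and Klartag (2017) also give lengths of order $\kappa$ times a logarithm, without sharp constants.

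Other work concerns the risk. Sabato et al. (2013) relate the sample complexity to the spectrum. Larsen and Schalburg (2025) and Hanneke and Kontorovich (2026) prove radius-margin risk bounds that are tight up to constant factors. The last paper also rests on a counting theorem, which counts subsets of a fixed labeled sample rather than labelings.

Our aim is to find the shortest possible codes. In Section 2 we show that the optimal radius-margin coefficient is asymptotically $\varphi(\kappa/m)$, where
$$\varphi(\alpha):=h\Big(\frac{1-\sqrt{1-\alpha}}2\Big)\quad(0\le\alpha\le1),\qquad\varphi(\alpha):=1\quad(\alpha>1),$$
and we solve the corresponding soft margin problem. We then prove our main result, Theorem 6: for labels with a margin, the factor $1/2$ in front of the log-determinant can be lowered to $1/3$. Theorem 7 shows that it cannot be lowered further. Section 3 compares the new coefficients with the earlier ones.

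We use the following notation. Patterns are identified with their feature vectors. By passing to their span we may assume that they lie in $\mathbb R^d$. The kernel matrix is $K=(\langle x_i,x_j\rangle)_{i,j}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros. As in von Luxburg et al. (2004), hyperplanes pass through the origin. For $y\in\{\pm1\}^m$ and a soft margin parameter $C\in(0,\infty]$, twice the optimal SVM objective is
$$J_C(y):=\min_w\ \|w\|^2+2C\sum_i\big(1-y_i\langle w,x_i\rangle\big)_+,$$
where $\infty\cdot0=0$. The labeling $y$ has margin at least $\rho$ exactly if $J_\infty(y)\le\rho^{-2}$. We write $N(K,\rho)$ for the number of these labelings. Every prefix code spends at least $\log N(K,\rho)$ bits on one of them, so lower bounds on $N$ apply to all codes. Both $\log$ and $h$ are taken to base 2. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $e_0,e_1,\dots$ are orthonormal vectors.

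## 2. Optimal Compression Coefficients for SVMs

We begin with codes that use only the radius. Dividing the patterns by $R$ turns $J_C$ into $R^2J_C$ and $C$ into $R^2C$, so in this part we assume $\|x_i\|\le1$.

The idea is to send the labels one at a time. Both parties run the same online learner and convert its score into a probability for the next label. For $a\in\mathbb R$ let
$$\tau(a):=\min\{C,(1-a)_+\},\qquad M(a):=2\tau(a)(1-a)-\tau(a)^2 .$$
Considering the cases $1-a\le C$ and $1-a>C$ shows that also
$$M(a)=\tau(a)^2+2C\big(1-a-\tau(a)\big)_+. \tag{1}$$
For $t\ge0$ and $\alpha>0$ define
$$z_C(t):=\sup_{a\in\mathbb R}\big(e^{-tM(a)}+e^{-tM(-a)}\big),\qquad\Phi_C(\alpha):=\frac1{\ln2}\min_{t\ge0}\big(t\alpha+\ln z_C(t)\big).$$
The minimum exists because $z_C$ is lower semicontinuous and at least 1.

The learner is the passive-aggressive algorithm of Crammer et al. (2006), with the step size for unit-norm patterns:
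$$v_1=0,\qquad a_i=\langle v_i,x_i\rangle,\qquad v_{i+1}=v_i+\tau(y_ia_i)\,y_ix_i.$$
The score $a_i$ depends only on earlier labels. Hence
$$P_t(y):=\prod_{i=1}^m\frac{e^{-tM(y_ia_i)}}{e^{-tM(a_i)}+e^{-tM(-a_i)}}$$
is a probability distribution on $\{\pm1\}^m$.

**Proposition 3 (Sequential coding)** *If $J_C(y)$ is finite, then $-\ln P_t(y)\le tJ_C(y)+m\ln z_C(t)$ for all $t\ge0$.*

**Proof** We use the telescoping argument of Crammer et al. (2006). Let $w$ attain $J_C(y)$, and put $\xi_i=(1-y_i\langle w,x_i\rangle)_+$ and $\tau_i=\tau(y_ia_i)$. Then
$$\begin{aligned}\|w-v_i\|^2-\|w-v_{i+1}\|^2&=2\tau_i\big(y_i\langle w,x_i\rangle-y_ia_i\big)-\tau_i^2\|x_i\|^2\\&\ge2\tau_i(1-\xi_i-y_ia_i)-\tau_i^2\ \ge\ M(y_ia_i)-2C\xi_i.\end{aligned}$$
Summing over $i$ gives $\sum_iM(y_ia_i)\le J_C(y)$. Each denominator in $P_t(y)$ is at most $z_C(t)$. ■

**Code A** *The sender trains an SVM and computes $n=\lceil J_C(y)\rceil$. Let $t$ be the smallest minimizer in the definition of $\Phi_C(n/m)$. The message consists of*

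- *the integer $n$ in the $\gamma$-code of Elias (1975) (at most $2\log n+1$ bits),*
- *the arithmetic codeword of $y$ under $P_t$ (at most $-\log P_t(y)+2$ bits).*

*The receiver computes $t$ from $n$ and then alternates between decoding a label and updating $v_i$.*

By Proposition 3, the compression coefficient of this code is at most
$$C_A=\Phi_C(n/m)+\frac{2\log n+3}m.$$
Given $K$ and $t$, encoding and decoding take $O(m^2)$ operations on real numbers. No code does better asymptotically, whatever its running time.

**Theorem 4 (Optimal radius-margin coefficient)** *Let all maxima range over sets of $m$ patterns in the unit ball of a Hilbert space of arbitrary dimension.*

*(a) For all $C\in(0,\infty]$ and $\alpha>0$, the quantity $\frac1m\max\log\#\{y:J_C(y)\le\alpha m\}$ is at most $\Phi_C(\alpha)$, and it converges to $\Phi_C(\alpha)$ as $m\to\infty$.*

*(b) If $C\ge2$, then $\Phi_C=\varphi$.*

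*(c) If $\kappa=\rho^{-2}$ satisfies $1\le\kappa\le m$, then*
$$\Big(1-\frac5{\sqrt\kappa}\Big)\varphi\Big(\frac\kappa m\Big)\le\frac1m\max\log N(K,\rho)\le\varphi\Big(\frac\kappa m\Big).$$

**Proof** (a) For the optimal $t$, Proposition 3 gives every labeling in the set a probability of at least $2^{-m\Phi_C(\alpha)}$. This proves the upper bound.

For the lower bound put $u(a,q)=(1-q)M(a)+qM(-a)$ for $q\in[0,1]$. We use the elementary identity
$$\max_q\Big(h(q)-\frac{t\,u(a,q)}{\ln2}\Big)=\log\big(e^{-tM(a)}+e^{-tM(-a)}\big). \tag{2}$$
Let $\Psi(\alpha)$ be the supremum of $\sum_jp_jh(q_j)$ over finite probability vectors $(p_j)$ and pairs $(\bar a_j,q_j)$ with $\sum_jp_ju(\bar a_j,q_j)\le\alpha$. Since $u(1,0)=0$, the function $\Psi$ is defined on $[0,\infty)$. It is bounded, concave and nondecreasing. At $\alpha>0$ it is therefore continuous and has a supergradient $t/\ln2\ge0$. For all $a,q$ and $u=u(a,q)$ we get
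$$h(q)-\frac{tu}{\ln2}\le\Psi(u)-\frac{tu}{\ln2}\le\Psi(\alpha)-\frac{t\alpha}{\ln2}.$$
By (2), this implies $\Phi_C(\alpha)\le\Psi(\alpha)$. Given $\delta>0$, continuity lets us fix $(p_j,\bar a_j,q_j)$ with
$$\sum_jp_ju(\bar a_j,q_j)<\alpha,\qquad\sum_jp_jh(q_j)>\Phi_C(\alpha)-\delta.$$

Divide the indices into blocks of sizes $m_j=p_jm+O(1)$, and set $b_i=\bar a_j$ on block $j$. Consider the labelings with exactly $\lfloor q_jm_j\rfloor$ negative labels in block $j$, for every $j$. There are at least $2^{m(\Phi_C(\alpha)-\delta-o(1))}$ of them. Each satisfies $\sum_iM(y_ib_i)=m\sum_jp_ju(\bar a_j,q_j)+O(1)$. For large $m$ let $\eta=(1-m^{-1/2}\max_ib_i^2)^{1/2}$ and
$$x_i=m^{-1/4}b_ie_0+\eta e_i,\qquad w=m^{1/4}e_0+\eta^{-1}\sum_i\tau(y_ib_i)\,y_ie_i.$$
The patterns lie in the unit ball and do not depend on $y$. As $y_i\langle w,x_i\rangle=y_ib_i+\tau(y_ib_i)$, Equation (1) gives
$$J_C(y)\le\sqrt m+\eta^{-2}\sum_iM(y_ib_i).$$
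This is at most $\alpha m$ for large $m$. Letting $\delta\to0$ proves (a).

(b) For $a\ge1$ we have $M(a)=0$, while $M(-a)$ increases with $a$. For $0\le a\le1$ and $C\ge2$ we have $M(\pm a)=(1\mp a)^2$. Hence
$$\ln z_C(t)=\max_{0\le a\le1}\big(\ln(2\cosh2ta)-t(1+a^2)\big).$$
Let $0<\alpha<1$, $\mu=\sqrt{1-\alpha}$, $q=(1-\mu)/2$ and $t=\operatorname{artanh}(\mu)/(2\mu)$. The derivative with respect to $a$ is $2t(\tanh2ta-a)$. By concavity of $\tanh$ it is positive on $(0,\mu)$ and negative on $(\mu,1]$. So the maximum is attained at $\mu$, and
$$t\alpha+\ln z_C(t)=\ln(2\cosh\operatorname{artanh}\mu)-\mu\operatorname{artanh}\mu=h(q)\ln2 .$$
Thus $\Phi_C(\alpha)\le h(q)$. The reverse inequality follows from (2), because $u(\mu,q)=\alpha$. Finally, $\Phi_C$ is nondecreasing and at most 1, so it equals 1 for $\alpha\ge1$.

(c) The upper bound follows from (a) and (b). As a minimum of affine functions, $\varphi$ is concave. With $\varphi(0)=0$ this gives $\varphi(\theta\alpha)\ge\theta\varphi(\alpha)$ for $\theta\in[0,1]$, and in particular $m\varphi(\kappa/m)\ge\kappa$.

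The lower bound is trivial for $\kappa\le25$. Otherwise put $\varepsilon=\kappa^{-1/2}<1/5$ and $x_i=\sqrt\varepsilon\,e_0+\sqrt{1-\varepsilon}\,e_i$. (Simplices of this kind are common in margin lower bounds; see Grønlund et al., 2020.) Define $q\le1/2$ by $4q(1-q)=(1-\varepsilon)^2\kappa/m$, and let $j=\lfloor mq\rfloor$. Note that $4\kappa/25\le mq\le\kappa/2$.

If $y$ has $j$ negative labels and mean $\mu$, then
$$w=\frac{\mu}{\sqrt\varepsilon}\,e_0+\sum_i\frac{y_i-\mu}{\sqrt{1-\varepsilon}}\,e_i$$
satisfies $\langle w,x_i\rangle=y_i$ and
$$\|w\|^2\le\frac1\varepsilon+\frac{4j(1-j/m)}{1-\varepsilon}\le\varepsilon\kappa+(1-\varepsilon)\kappa=\kappa.$$
Therefore $\log N\ge\log\binom mj\ge mh(j/m)-\frac12\log(8j)$, by the standard estimate for binomial coefficients (Cover and Thomas, 2006, Lemma 17.5.1). Concavity of $h$ and $\varphi$ gives
$$h(j/m)\ge\Big(1-\frac1{mq}\Big)h(q)\ge\Big(1-\frac54\varepsilon\Big)(1-\varepsilon)^2\varphi(\kappa/m).$$
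Moreover, $\frac12\log(8j)\le\log(2\sqrt\kappa)\le\sqrt\kappa\le\varepsilon m\varphi(\kappa/m)$. The relative losses add up to less than $5\varepsilon$. ■

We now turn to the shape of the data. The hyperplanes $\{w:\langle w,x_i\rangle=0\}$ cut the space of normal vectors into cells, one for each realizable labeling. A covering code allows for all of these cells to be as small as the margin permits. But this needs many hyperplanes, and each of them adds to the eigenvalues.

One dimension shows the effect. To cut a unit interval into $n$ cells with functional margin 1, we need about $n$ thresholds, each with a slope of about $n$. The eigenvalue is then of order $n^3$. So we should expect $\lambda^{1/3}$ cells, where a covering has $\lambda^{1/2}$ elements.

To prove this in general, we construct a prior on normal vectors whose density is large where the cells are small. For $S\subset\{1,\dots,m\}$ let $K_S$ be the corresponding principal submatrix of $K$, with $\det K_\emptyset=1$. For numbers $a_i$ write $a^S=\prod_{i\in S}a_i$. The Cauchy–Binet formula gives
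$$\det\Big(I+\sum_ia_ix_ix_i'\Big)=\sum_Sa^S\det K_S,\qquad\det(I+cK)=\sum_Sc^{|S|}\det K_S. \tag{3}$$

We first need a lower bound on the measure of an intersection of slabs. It is a Gaussian relative of the volume bounds of Vaaler (1979), Gluskin (1989) and Ball and Pajor (1990), and its weights are chosen in the manner of Lewis (1978). Like Gluskin, we use the inequality of Šidák (1967): every centered Gaussian vector $(G_i)$ satisfies $\Pr(|G_i|<1\text{ for all }i)\ge\prod_i\Pr(|G_i|<1)$.

**Proposition 5 (Gaussian measure of slabs)** *Let $v_1,\dots,v_m\in\mathbb R^d$ and $B=\{u:|\langle u,v_i\rangle|<1\text{ for all }i\}$. Let $V_S$ be the square root of the Gram determinant of $(v_i)_{i\in S}$. With $A=3\sqrt2\,e$,*
$$\gamma(B)^{-3}\le\sum_SA^{|S|}V_S^3.$$

**Proof** Let $Z$ be standard normal, $x>0$ and $s=x^2/2$. A square contains its inscribed disc, so $\Pr(|Z|<x)^2\ge1-e^{-s}$. Also $e^s-1\ge se^{s/2}\ge\sqrt e\,s^{3/2}$. With $\beta=\sqrt{2/e}$ we obtain
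$$-\ln\Pr(|Z|<x)\le\frac1{2(e^s-1)}\le\frac\beta{x^3}. \tag{4}$$

We may assume that all $v_i\ne0$. Put $\theta=1/(3\beta)$, so that $A^2\theta^2=e^3$. Let $H(a)=I+\sum_ia_iv_iv_i'$, and let $a\in[0,\infty)^m$ maximize
$$\ln\det H(a)-\frac{\theta^2}3\sum_ia_i^3 .$$
A maximizer exists because the first term grows only logarithmically. Write $H=H(a)$ and $\sigma_i=(v_i'H^{-1}v_i)^{1/2}>0$. The partial derivatives are $\sigma_i^2-\theta^2a_i^2$. Hence all $a_i$ are positive and $\sigma_i=\theta a_i$. Define
$$\nu:=\sum_ia_i\sigma_i^2=\theta^2\sum_ia_i^3=\frac1\theta\sum_i\sigma_i^3.$$

Since $H\succeq I$, the centered Gaussian measure with covariance $H^{-1}$ has density at most $\sqrt{\det H}$ with respect to $\gamma$. Under this measure $\langle u,v_i\rangle$ has variance $\sigma_i^2$. Šidák's inequality and (4) now give
$$\gamma(B)\ge(\det H)^{-1/2}\exp\Big(-\beta\sum_i\sigma_i^3\Big)=(\det H)^{-1/2}e^{-\nu/3}. \tag{5}$$

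By (3), the numbers $a^SV_S^2/\det H$ form a probability distribution on the sets $S$. The mean of $|S|$ under this distribution is $\frac d{dc}\ln\det H(ca)|_{c=1}=\nu$. Let $Q=\sum_SA^{|S|}V_S^3$. The inequalities of Jensen and Hölder yield
$$e^\nu\det H\le\sum_Se^{|S|}a^SV_S^2\le Q^{2/3}\prod_i\Big(1+\frac{e^3a_i^3}{A^2}\Big)^{1/3}\le Q^{2/3}e^{\nu/3}.$$
Thus $(\det H)^{3/2}e^\nu\le Q$. Together with (5) this proves the claim. ■

We state the main theorem with fixed offsets, which will be needed in Theorem 7.

**Theorem 6 (Cube root bound)** *Let $x_1,\dots,x_m$ be arbitrary patterns and $b_1,\dots,b_m\in\mathbb R$. Put*
$$W(y)=\min\{\|w\|^2:\ y_i(\langle w,x_i\rangle+b_i)\ge1\text{ for all }i\},$$
*with $\min\emptyset=\infty$. Then for every $t>0$,*
$$\sum_{y\in\{\pm1\}^m}e^{-tW(y)}\le\det\Big(I+\frac{16}tK\Big)^{1/3}. \tag{6}$$
*In particular,*
$$\log N(K,\rho)\le L(K,\rho):=\inf_{t>0}\Big(t\log e+\frac13\sum_j\log\Big(1+\frac{16\lambda_j}{t\rho^2}\Big)\Big). \tag{7}$$

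**Proof** Dividing the patterns by $\sqrt{2t}$ multiplies $W$ by $2t$ and divides $K$ by $2t$. So it suffices to prove (6) for $t=1/2$.

Let $f_i(w)=\langle w,x_i\rangle+b_i$ and $\psi(f)=27/(2+|f|)^3$. The function $\psi$ is log-convex on each of the half-lines $f>0$ and $f<0$. It satisfies $\psi(f)\ge|f|^{-3}$ for $|f|\ge1$, and its integral is $27/4$. Define
$$F(w):=\sum_SA^{|S|}(\det K_S)^{3/2}\prod_{i\in S}\psi(f_i(w)).$$
Our unnormalized prior is $F^{1/3}d\gamma$. We bound its total mass from above and the mass of each cell from below.

If $\det K_S>0$, then under $\gamma$ the vector $(f_i(w))_{i\in S}$ has a density bounded by $(2\pi)^{-|S|/2}(\det K_S)^{-1/2}$. Since $27A/(4\sqrt{2\pi})=81e/(4\sqrt\pi)<32$, Jensen's inequality and (3) give
$$\Big(\int F^{1/3}d\gamma\Big)^3\le\int F\,d\gamma\le\sum_S32^{|S|}\det K_S=\det(I+32K). \tag{8}$$

Now fix $y$ with $W(y)<\infty$, and let $w_y$ attain the minimum. Consider the symmetric set
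$$B_y=\{u:|\langle u,x_i\rangle|<|f_i(w_y)|\text{ for all }i\}.$$
On $w_y+B_y$ each $f_i$ has sign $y_i$, so the sets $w_y+B_y$ are pairwise disjoint. Apply Proposition 5 to $v_i=x_i/|f_i(w_y)|$. As $|f_i(w_y)|\ge1$, we get
$$\gamma(B_y)^{-3}\le\sum_SA^{|S|}(\det K_S)^{3/2}\prod_{i\in S}|f_i(w_y)|^{-3}\le F(w_y). \tag{9}$$

Every summand of $F$ is log-convex on $w_y+B_y$. By the Cauchy–Schwarz inequality it follows that $F(w_y+u)F(w_y-u)\ge F(w_y)^2$ for $u\in B_y$. We pair $u$ with $-u$ and apply the inequality of arithmetic and geometric means, followed by (9):
$$\begin{aligned}\int_{w_y+B_y}F^{1/3}d\gamma&=e^{-W(y)/2}\int_{B_y}e^{-\langle w_y,u\rangle}F(w_y+u)^{1/3}\,d\gamma(u)\\&\ge e^{-W(y)/2}\,\gamma(B_y)F(w_y)^{1/3}\ \ge\ e^{-W(y)/2}.\end{aligned}$$
Summing over $y$ and using (8) proves (6).

For (7), take $b_i=0$ and replace $t$ by $t\rho^2$. Each labeling with margin at least $\rho$ then contributes at least $e^{-t}$ to the sum. ■

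This leads to the following code.

**Code B** *The sender trains an SVM with margin $\rho$ and marks the $s$ points that are misclassified or lie strictly inside the margin. The labelings of the unmarked patterns are sorted by decreasing margin, with ties broken lexicographically. Let $n$ be the rank of the true labeling. The message consists of*

- *the number and the positions of the marked points (at most $\log(m+1)+\log\binom ms+2$ bits),*
- *their labels ($s$ bits),*
- *the rank $n$ in the $\delta$-code of Elias (1975) (at most $\log n+2\log(1+\log n)+1$ bits).*

*The receiver builds the same sorted list and reads off entry $n$.*

By (3), removing patterns does not increase $\det(I+cK)$. Hence $\log n\le L=L(K,\rho)$, and the compression coefficient is at most
$$C_B=\frac1m\Big(L+2\log(1+L)+\log(m+1)+\log\binom ms+s+3\Big).$$
Like the covering codes, Code B may take exponential time. Its coefficient requires only the eigenvalues and a minimization in one variable.

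It remains to see how far any code based on the eigenvalues can go. For a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$, let $L^*(\lambda,\rho)$ be the supremum of $\log N(K,\rho)$ over kernel matrices of any size whose $j$th eigenvalue is at most $\lambda_j$ for every $j$. The integer $k$ below is an unnormalized analogue of the margin-adapted dimension of Sabato et al. (2013).

**Theorem 7 (Optimal spectral code length)** *Assume $\lambda_1\ge\rho^2$. Let $k$ be the smallest positive integer with $\sum_{j>k}\lambda_j\le k^2\rho^2$, and put*
$$\Lambda=\frac13\sum_{j=2}^k\log\Big(1+\frac{\lambda_j}{k\rho^2}\Big).$$
*Then*
$$\Lambda-2k\ \le\ L^*(\lambda,\rho)\ \le\ \Lambda+15k+\log\Big(5+\log\frac{\lambda_1}{\rho^2}\Big).$$

**Proof** By scaling we may take $\rho=1$.

For the upper bound write $x_i=(c_i,\tilde x_i)$, where $c_i$ is the coordinate along a top eigenvector of $\sum_ix_ix_i'$. Then $|c_i|\le\sqrt{\lambda_1}$, and the kernel matrix of the $\tilde x_i$ has eigenvalues at most $\lambda_2,\lambda_3,\dots$.

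Suppose that $w=(w_1,\tilde w)$ has norm at most 1 and satisfies $y_i\langle w,x_i\rangle\ge1$ for all $i$. If $|w_1|\le1/(2\sqrt{\lambda_1})$, then $(0,2\tilde w)$ satisfies the same constraints. Otherwise we multiply $w$ by a factor in $[1,2)$ to achieve $|w_1|=2^{-p}$, with an integer $0\le p<\log(2\sqrt{\lambda_1})$. In both cases $y$ is realized by a vector whose first coordinate takes one of at most $5+\log\lambda_1$ values and whose remaining part has norm at most 2.

For each of these values apply (6) to the patterns $\tilde x_i$, with offsets $b_i=w_1c_i$ and $t=k$. The logarithm of the number of corresponding labelings is at most
$$4k\log e+\frac13\sum_{j\ge2}\log\Big(1+\frac{16\lambda_j}k\Big)\le4k\log e+\Lambda+\frac{4k}3+\frac{16k}3\log e\le\Lambda+15k.$$
Here we used $1+16x\le16(1+x)$ for $j\le k$ and $\ln(1+x)\le x$ for $j>k$. Summing over the values of $w_1$ proves the upper bound.

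For the lower bound and $2\le j\le k$, let $n_j\ge1$ be the largest integer with $2kn_j^2(n_j-1)\le\lambda_j$. By maximality, $1+\lambda_j/k\le1+2(n_j+1)^2n_j\le9n_j^3$. Therefore $\sum_j\log n_j\ge\Lambda-2k$, and it suffices to realize $\prod_jn_j$ labelings. If this product is 1, the single pattern $e_1$ will do.

Otherwise let $a=1/\sqrt{2k}$, and for each $j$ divide $[-a,a]$ into $n_j$ equal intervals. For each of the $n_j-1$ interior endpoints $\vartheta$ take the pattern
$$x_{j,\vartheta}=\frac{n_j}a\big(e_j-\sqrt2\,\vartheta e_1\big).$$
Let $w_1=1/\sqrt2$, and let each $w_j$ be any of the $n_j$ interval midpoints. Then $\|w\|\le1$ and $|\langle w,x_{j,\vartheta}\rangle|=(n_j/a)|w_j-\vartheta|\ge1$. Different choices of midpoints give different labelings.

The endpoints are symmetric about zero, so $\sum x_{j,\vartheta}x_{j,\vartheta}'$ is diagonal. Its entry $j\ge2$ is $2kn_j^2(n_j-1)\le\lambda_j$. As $2\vartheta^2\le1/k$, its first entry is at most $\frac1k\sum_{j=2}^k\lambda_j\le\lambda_1$. This matrix has the same nonzero eigenvalues as $K$, so $K$ is admissible. ■

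## 3. Comparison with Earlier Coefficients

The codes differ slightly in which points they treat as exceptional, so we compare them on separable data.

We first compare with Theorem 1 for an arbitrary kernel matrix. Project the patterns onto the principal directions with $\lambda_j>\rho^2/4$. This moves each pattern by at most $\rho/2$ and so leaves a margin of $\rho/2$. Applying (7) to the projected patterns with $t=16$ gives
$$\log N(K,\rho)\le16\log e+\frac13\sum_{\lambda_j>\rho^2/4}\log\Big(1+\frac{4\lambda_j}{\rho^2}\Big)\le24+0.78\log n.$$
Here $n$ is the codebook size of Theorem 1, and we used $\log(1+x^2)\le\log5\cdot\log x$ for $x\ge2$. The rank in Code B is at most $N(K,\rho)$. Hence on every data set Code B describes the hyperplane with at most 39% of the $2\log n$ bits used by the ellipsoid code, up to a constant and a doubly logarithmic term.

Table 1 shows leading terms for two types of spectra. In the first, $d\ge2$ positive eigenvalues are fixed and $\rho\to0$, so that eventually $k=d$. In the second, $\lambda_j/\rho^2=2^{T-j}$ with $T\to\infty$, so that $k=T-O(\log T)$ and $\Lambda=T^2/6+O(T\log T)$.

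| code length | rank $d$ | geometric decay |
|---|---|---|
| ellipsoid code (Theorem 1) | $2d\log(1/\rho)$ | $T^2/2$ |
| $\frac12\log\det(I+K/\rho^2)$ (cf. Theorem 2) | $d\log(1/\rho)$ | $T^2/4$ |
| $L(K,\rho)$ (Theorem 6) | $\frac23d\log(1/\rho)$ | $T^2/6$ |
| optimum (Theorem 7) | $\frac23(d-1)\log(1/\rho)$ | $T^2/6$ |

Table 1: Leading terms of the spectral code lengths.

Taking $d$ large shows that (6) fails for every exponent below $1/3$, whatever constant replaces 16.

Table 2 lists the radius-margin coefficients. The sphere code of von Luxburg et al. (2004), which they use with dimension $m$, has a coefficient above 1 throughout. The perceptron bound becomes trivial at $\alpha=1/2$, whereas Code A compresses for all $\alpha<1$. The ratio $h(\alpha)/\varphi(\alpha)$ tends to 4 as $\alpha\to0$.

| $\alpha=R^2/(m\rho^2)$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| perceptron bound | 0.081 | 0.469 | 0.811 | 1 | 1 |
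| Code A (optimal) | 0.025 | 0.172 | 0.355 | 0.601 | 0.927 |

Table 2: Compression coefficients in the limit $m\to\infty$.

## 4. Conclusions

We have identified the best compression coefficients that the radius-margin term, the soft margin objective and the kernel eigenvalues can guarantee. For the first two the optimal rates are $\varphi$ and $\Phi_C$, and one sequential code attains both. For the eigenvalues the optimal length is one third of a log-determinant. Theorem 7 determines it for every spectrum, up to a bounded number of bits per effective dimension and a doubly logarithmic term.

Optimality here refers to the worst configuration of patterns with the given radius or spectrum, and a particular data set may allow shorter codes. Our theorems concern code lengths for training labels; we do not derive new risk bounds from them. It remains open whether the cube root bound can be attained in polynomial time, and how well the new coefficients select models in practice.
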